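# Flow Matching without ERM: Optimal Sample Complexity under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaur et al. (2025) showed that a flow matching model can be trained to Wasserstein accuracy $\epsilon$ from $O(\epsilon^{-4})$ samples without an empirical risk minimizer (ERM). They assume that the loss is $\beta$-smooth, satisfies the Polyak–Łojasiewicz (PL) condition with constant $\mu$, and has gradient variance $\sigma^2$. The best bound now available under these assumptions is $\widetilde O(\beta\sigma^2\mu^{-2}\epsilon^{-2})$, which was recently proved optimal for black-box stochastic gradient methods.

We show that flow matching needs fewer samples. Under the same assumptions, a polynomial-time gradient method lowers the factor $\mu^{-2}$ to $\mu^{-3/2}$ and removes $\beta$ from the leading term. A second method attains the leading term $R\,(T/\mu+\log(1/\delta))\,\epsilon^{-2}$ at confidence $1-\delta$, with running time exponential in $T/\mu$. Here $T$ bounds the trace of the tangent kernel and $R$ measures the spread of the data. A matching lower bound shows that this term is minimax optimal. Both methods train the network against an auxiliary velocity field, which absorbs the statistical noise in function space.

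## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023) reduces generative modeling to regression. A network is fitted to the velocity of a path from noise to data, and new samples are produced by integrating the fitted field. The regression error controls the Wasserstein error of these samples (Benton et al., 2024). The main statistical question is therefore how much data the regression requires.

Most answers assume that the empirical loss can be minimized exactly. Gaur et al. (2025) replaced this assumption by PL, smoothness and variance conditions. For networks of width $W$ and depth $D$ in dimension $d$, they obtained the sample size $O(W^{2D-2}d^2\epsilon^{-4}\log(1/\delta))$. The exponent of $\epsilon$ is no longer in doubt: it equals two for ERM (Sahoo et al., 2026), and also for stochastic gradient descent (SGD) on any smooth PL function.

What remains is the coefficient of $\epsilon^{-2}$. For SGD it is $\beta\sigma^2/\mu^2$, which exceeds the strongly convex value by the condition number $\beta/\mu$. Masiha et al. (2026) and Ou and Wang (2026) proved that no method using only a stochastic gradient oracle avoids this factor on general PL functions. This leads to our question:

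*Is the condition number part of the statistical cost of flow matching, and what is the optimal sample size under the PL condition?*

We show that the condition number can be removed, and we identify the optimal leading term. Our methods escape the oracle lower bound because they use the least-squares form of the loss and revisit stored data. Our contributions are as follows.

- **A polynomial-time improvement.** Theorem 4.1(a) replaces $\mu^{-2}$ by $\mu^{-3/2}$. It needs no smoothness of the individual sample losses and no tail condition beyond bounded variance.
- **The optimal sample complexity.** Theorem 4.1(b) has leading term $R(T/\mu+\log(1/\delta))/\epsilon^2$. This term contains no logarithm of $\epsilon$, no smoothness constant, and no explicit width, depth or parameter count.
- **A matching lower bound.** Theorem 4.2 matches this term jointly in $R$, $T/\mu$, $\delta$ and $\epsilon$. For $R=1$ the match extends to the Wasserstein distance.

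### 1.1 Related Work

**Sample complexity of flow matching.** The table lists leading terms for squared velocity error $\epsilon^2+O(\epsilon_{\rm approx})$, where $\epsilon_{\rm approx}$ is the approximation error. Here $P$ is the parameter count, $L_\ell$ is a Lipschitz constant of the truncated loss, and $\varsigma\le\sigma$ is defined in Assumption 3.2.

| Result | ERM | PL | Leading term |
|---|---|---|---|
| Gaur et al. (2025) | no | yes | $W^{2D-2}d^2\epsilon^{-4}\log(1/\delta)$ |
| Gaur et al. (2026) | no | empirical | $\widetilde O(\epsilon^{-4})$ |
| Sahoo et al. (2026) | yes | no | $\widetilde O(L_\ell^2P\epsilon^{-2})$ |
| Clipped SGD (Ou and Wang, 2026) | no | yes | $\widetilde O(\beta\sigma^2\mu^{-2}\epsilon^{-2})$ |
| Theorem 4.1(a) | no | yes | $(\sigma^2\mu^{-1}+\sigma\varsigma\sqrt T\mu^{-3/2})\,\epsilon^{-2}\log(1/\delta)$ |
| Theorems 4.1(b) and 4.2 | no | yes | $\Theta\big(R(T/\mu+\log(1/\delta))\,\epsilon^{-2}\big)$ |

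Zhou and Liu (2025) and Chakraborty et al. (2026) also bound the approximation error, but not the optimization error. He et al. (2026) analyze gradient descent for wide two-layer ReLU networks.

**Stochastic optimization under the PL condition.** The SGD bound in expectation is classical (Karimi et al., 2016). Sadiev et al. (2023) and Ou and Wang (2026) give high-probability versions. The condition number was known to be removable from the leading term in two cases. One assumes mean-square smoothness of the sample gradients (Li et al., 2021). The other assumes at most three parameters (Ou and Wang, 2026). We assume neither.

**Origins of the techniques.** Answering $k$ adaptive queries at a $\sqrt k$ cost in samples by adding noise comes from adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016). Livni (2022) studies gradient descent from that viewpoint. Our Lemma F.2 is a vector-valued variant of the leave-one-out arguments of Feldman and Steinke (2018) and Blanc (2023).

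The auxiliary field is inspired by the synthetic hypothesis of Hardt and Rothblum (2010). Lemma 4.3 uses the principle that a change of measure costs exponentially many trials in the relative entropy (Chatterjee and Diaconis, 2018). Lemma F.3 uses the variance identity of stochastic localization (Eldan, 2013), and Kumar et al. (2025) use related martingales for score matching. Validation by medians follows Nemirovski and Yudin (1983), and selection by gradient norm follows Ghadimi and Lan (2013).

## 2 Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean norm. The constants $C$, $c$ and those hidden in $O(\cdot)$ are universal.

**Construction of the generative model.** Let $Z\sim\pi_1$ be a data point in $\mathbb R^d$. Independently, draw $X_0\sim\mathcal N(0,I_d)$ and $t\sim U[0,1]$. The Gaussian path, the network input and the regression label are
$$X_t=tZ+(1-t)X_0,\qquad \xi=(X_t,t),\qquad Y=Z-X_0=\frac{Z-X_t}{1-t}.$$
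The target velocity is $u(\xi)=\mathbb E[Y\mid\xi]$. For a field $f$, put $\|f\|^2=\mathbb E|f(\xi)|^2$. A network $u^\theta$ with $\theta\in\mathbb R^P$ has loss
$$\mathcal L(\theta)=\|u^\theta-u\|^2,\qquad \mathcal L^*=\inf_\theta\mathcal L(\theta).$$
As in Gaur et al. (2026) and Sahoo et al. (2026), the network receives only $(x,t)$, since $Z$ is unavailable during generation. Let $\hat\pi_1^\theta$ be the time-one law of the ODE $\dot x=u^\theta(x,t)$ started from $\mathcal N(0,I_d)$.

**From velocity error to Wasserstein error.** We use the following published result.

**Theorem 2.1 (Benton et al., 2024, Theorem 1).** *Suppose that $u$ and $u^\theta$ generate unique flows from every initial point and time, and that these flows are continuously differentiable in the initial point and in both times. Suppose that $u^\theta$ is differentiable in $(x,t)$ and $L_t$-Lipschitz in $x$. Then*
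$$W_2(\hat\pi_1^\theta,\pi_1)\le K(\theta)\sqrt{\mathcal L(\theta)},\qquad K(\theta)=\exp\Big(\int_0^1L_t\,dt\Big).$$

**Problem statement.** A sample is one independent draw from $\pi_1$. The learner generates times and Gaussian vectors itself. It is given an initial parameter with loss at most $\Delta_0$, together with the constants in the assumptions below. We want the number of samples needed to bring $\mathcal L$ down to $\epsilon^2$, up to approximation error, with probability $1-\delta$.

## 3 Our Approach

For any auxiliary field $h$, split the residual as
$$u^\theta-u=(u^\theta-h)+(h-u).$$
Let $J_\theta(\xi)\in\mathbb R^{d\times P}$ be the Jacobian of $u^\theta(\xi)$ in $\theta$. The gradient splits accordingly:
$$\nabla\mathcal L(\theta)=a+b,\qquad a=2\,\mathbb E[J_\theta^\top(u^\theta-h)],\qquad b=2\,\mathbb E[J_\theta^\top(h-u)].\tag{1}$$
Estimating $a$ requires no labels. We use $a$ to move $\theta$ and $b$ to move $h$. Label noise then enters through the quadratic function $\|h-u\|^2$, and is never multiplied by the curvature of $\mathcal L$.

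We work under the four assumptions of Gaur et al. (2025).

**Assumption 3.1 (PL condition).** For all $\theta$, $\ \frac12|\nabla\mathcal L(\theta)|^2\ge\mu(\mathcal L(\theta)-\mathcal L^*)$.

**Assumption 3.2 (Smoothness and variance).**

(i) $\nabla\mathcal L$ is $\beta$-Lipschitz.

(ii) We can evaluate an unbiased estimator $g(\theta;\omega)$ of $\nabla\mathcal L(\theta)$ with $\operatorname{tr}\operatorname{Cov}g(\theta;\omega)\le\sigma^2$. Here $\omega$ consists of one sample and independent auxiliary randomness.

Let $\varsigma\in(0,\sigma]$ satisfy $\operatorname{Cov}g(\theta;\omega)\preceq\varsigma^2I$ for all $\theta$. One may always take $\varsigma=\sigma$.

**Assumption 3.3 (Approximation).** $\mathcal L^*\le\epsilon_{\rm approx}$.

**Assumption 3.4 (Regularity of the velocity field).** The map $\theta\mapsto u^\theta(\xi)$ is differentiable and $G$-Lipschitz for every $\xi$. The hypotheses of Theorem 2.1 hold for every $\theta$.

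This assumption justifies (1) by dominated convergence. Let $T>0$ satisfy
$$\mathbb E\operatorname{tr}\big(J_\theta(\xi)^\top J_\theta(\xi)\big)\le T\quad\text{for all }\theta.$$
One may always take $T=dG^2$.

**The data distribution.** We assume that
$$\operatorname{Cov}(Z\mid X_t=x)\preceq R^2I_d\qquad\text{for all }t\in[0,1)\text{ and }x\in\mathbb R^d.\tag{2}$$
Gaur et al. take $\pi_1$ supported on $[0,1]^d$, which gives (2) with $R=\sqrt d/2$. The condition also covers $\mathcal N(m,R^2I_d)$.

**The coupled iteration.** Training proceeds in stages, each using new samples. A stage has parameters $\alpha>0$, $\Delta\ge\epsilon_{\rm approx}+\alpha$ and $\delta'\in(0,1/4]$. It receives $\theta_0$ with $\mathcal L(\theta_0)\le\Delta$. It *succeeds* if it returns $\theta$ with $\mathcal L(\theta)\le\epsilon_{\rm approx}+\alpha$. Set
$$\lambda=\frac\Delta\alpha,\qquad \rho=\frac{\mu\alpha}{800},\qquad S=\frac\Delta\rho=\frac{800\lambda}{\mu},\qquad \Lambda^2=G^2(4\beta+36G^2),$$
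$$k=\lceil2\Lambda^2S^2\rceil,\qquad \eta=\frac Sk,\qquad \tau^2=\frac{\rho}{\eta T},\qquad \ell=\lceil\log_2(2/\delta')\rceil .$$
These choices give
$$k\eta\rho=\Delta,\qquad k\eta^2\Lambda^2\le\tfrac12,\qquad \eta G^2\le\tfrac16.\tag{3}$$

A *run* starts from $\theta_0$ and $h_0=u^{\theta_0}$. For $i=0,\dots,k-1$, it draws a new input $\xi_i$ and an independent $\zeta_i\sim\mathcal N(0,I_P)$. It then sets
$$\hat a_i=2J_{\theta_i}(\xi_i)^\top\big(u^{\theta_i}(\xi_i)-h_i(\xi_i)\big),\qquad \theta_{i+1}=\theta_i-\eta\hat a_i,\qquad h_{i+1}=h_i-\eta J_{\theta_i}w_i.\tag{4}$$
Its output is $\theta_I$, where $I$ is independent and uniform on $\{0,\dots,k-1\}$. Evaluating $h_i$ at a point takes one network evaluation and $i$ Jacobian–vector products. The field $h$ is discarded after the run.

We use three choices of the vector $w_i\in\mathbb R^P$. Write $a_i,b_i$ for the vectors in (1) at $(\theta_i,h_i)$.

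- A **reuse run** takes $w_i=\hat g_i-\hat a_i+\tau\zeta_i$. Here $\hat g_i$ is an average of clipped gradients over one stored batch.
- A **blind run** takes $w_i=\tau\zeta_i$ and uses no labels.
- A **guided run** takes $w_i=b_i+\tau\zeta_i$. It appears only in the analysis.

The length $k$ depends on the accuracy only through the ratio $\lambda$. The new inputs therefore contribute only a lower-order sample cost.

## 4 Theoretical Results

**Theorem 4.1.** *Let Assumptions 3.1–3.4 and (2) hold. Let $\epsilon>0$, $\delta\in(0,1/4]$ and $\gamma\in(0,1]$. Each method below returns $\hat\theta$ such that, with probability at least $1-\delta$,*
$$\mathcal L(\hat\theta)\le\epsilon^2+(1+\gamma)\epsilon_{\rm approx},\qquad W_2(\hat\pi_1^{\hat\theta},\pi_1)\le K(\hat\theta)\Big(\epsilon+\sqrt{(1+\gamma)\epsilon_{\rm approx}}\Big).$$

*(a) The method based on reuse runs takes*
$$n\le C\Big(\frac{\sigma^2}{\mu}+\frac{\sigma\varsigma\sqrt T}{\gamma^{1/2}\mu^{3/2}}\Big)\frac{\log(1/\delta)}{\epsilon^2}+n_0$$
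*samples. It makes $O(n^2)$ evaluations of $g$, the network and its first derivatives.*

*(b) The method based on blind runs takes*
$$n\le\frac{CR}{\gamma^2\epsilon^2}\Big(\frac T\mu+\log\frac1\delta\Big)+n_0$$
*samples, and does not need Assumption 3.2(ii). Its number of evaluations is $\exp(CT/(\gamma\mu))$ times a polynomial in $n$, $d$, $R$ and $1/R$.*

*Here $N=\max\{1,\lceil\log_2(\Delta_0/\epsilon^2)\rceil\}$ and*
$$n_0=N\big(N+\log(1/\delta)\big)\cdot\operatorname{poly}\big(1/\gamma,\ \beta/\mu,\ G^2/\mu,\ T/\mu,\ \sigma/\varsigma\big).$$
*The argument $\sigma/\varsigma$ is absent in (b).*

For data on the unit cube and $\gamma=1$, part (b) has leading term
$$O\Big(\frac{\sqrt d}{\epsilon^2}\Big(\frac{dG^2}{\mu}+\log\frac1\delta\Big)\Big).$$
The architecture enters only through the constants in the assumptions. The next theorem shows that the leading term in (b) cannot be improved.

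**Theorem 4.2.** *Fix $R,\mu,\Delta_0>0$, integers $1\le p\le d$, and $\delta\in(0,1/4]$. There are a model and a family of data distributions satisfying all the assumptions above, with $\epsilon_{\rm approx}=0$, $\beta=\mu$ and $T=p\mu/2$, such that the following holds for all sufficiently small $\epsilon$.*

*(i) Any rule that uses $n$ samples and achieves $\mathcal L(\hat\theta)\le\epsilon^2$ with probability $1-\delta$ throughout the family has*
$$n\ge\frac{cR}{\epsilon^2}\Big(\frac T\mu+\log\frac1\delta\Big).$$

*(ii) Any rule that returns a distribution within $W_2$ distance $\epsilon$ of $\pi_1$ with probability $1-\delta$ throughout the family has $n\ge cR^2(T/\mu+\log(1/\delta))/\epsilon^2$. When $R=1$, the model has $K(\theta)=2$ for all $\theta$.*

**Scope of the results.** The optimal method is not polynomial-time in $T/\mu$. The polynomial-time method improves on the SGD bound when $\mu$ is small, but not for every choice of constants. When $\varsigma^2T=O(\beta\sigma^2)$, it replaces the condition number $\beta/\mu$ by its square root.

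Taking $\gamma=\min\{1,\epsilon^2/\epsilon_{\rm approx}\}$ gives $\mathcal L(\hat\theta)\le2\epsilon^2+\epsilon_{\rm approx}$. If this exact coefficient is required and $\epsilon^2\ll\epsilon_{\rm approx}$, the SGD bound can be better. The distinction changes the Wasserstein guarantee by at most a constant factor.

The hard distributions in Theorem 4.2 are Gaussian. Optimality is thus over the class (2), and we do not claim it for the subclass supported on the cube.

Theorem 4.1 follows from four lemmas. Define
$$V_i=\mathcal L(\theta_i)+\|h_i-u\|^2,\qquad D_i=|a_i|^2+|b_i|^2+|\nabla\mathcal L(\theta_i)|^2.$$

**Lemma 4.1 (Coupled descent).** *Let the iterates (4) be adapted to a filtration $(\mathcal F_i)$, with $(\xi_i,\zeta_i)$ independent of $\mathcal F_i$. Let $\nu\le k$ be a stopping time and let $\iota\in\{0,1\}$. Suppose that on $\{i<\nu\}$,*
$$w_i=b_i+v_i+\iota(a_i-\hat a_i)+\tau\zeta_i,$$
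*where $v_i$ is $\mathcal F_i$-measurable and $\mathbb E[|v_i|^2\mathbf 1_{i<\nu}]\le\rho$. Then*
$$\max_{i\le k}\mathbb EV_{i\wedge\nu}\le9\Delta,\qquad \frac1k\sum_{i<k}\mathbb E[D_i\mathbf 1_{i<\nu}]\le40\rho .$$

**Proof outline.** The two updates together decrease $V_i$ at rate $|a_i|^2+\langle a_i,b_i\rangle+|b_i|^2=D_i/2$. The injected noise costs $\eta^2\tau^2T$ per step, whatever the values of $\beta$ and $P$. The full proof is in Appendix A.

**Lemma 4.2 (A stage by sample reuse).** *A stage can be made to succeed with probability $1-\delta'$ using*
$$C\Big(\frac{\sigma^2}{\mu\alpha}+\frac{\sigma\varsigma\sqrt{\lambda T}}{\mu^{3/2}\alpha}+k+\frac{\lambda G^2}{\mu}+\frac\sigma\varsigma\cdot\frac{\lambda^{3/2}G^2\sqrt T}{\mu^{3/2}}\Big)\log\frac1{\delta'}$$
*samples.*

**Proof outline.** The injected noise limits what the iterates reveal about any one stored sample. One batch therefore supplies accurate gradients for an entire run, and Lemma 4.1 applies. The full proof is in Appendix B.

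Put $r^2=1040S\Delta$ and $H=20ST$, so that $H=O(\lambda T/\mu)$. Call $\theta$ *good* if $\mathcal L(\theta)\le\mathcal L^*+\alpha/4$ and $|\theta-\theta_0|\le r$.

**Lemma 4.3 (Blind search).** *Draw $2\ell$ independent input sequences of length $k$. On each sequence, perform $\lceil8e^{20H}\rceil$ blind runs with independent noise and output indices. With probability at least $1-\delta'/2$, some output is good.*

**Proof outline.** A guided run is good with constant probability. Its relative entropy with respect to a blind run is at most $H$ on average. The full proof is in Appendix C.

**Lemma 4.4 (A stage by search and selection).** *A stage can be made to succeed with probability $1-\delta'$ using*
$$C\Big(\frac{\lambda R}{\alpha}+\frac{\lambda^3G^2}{\mu}+1\Big)\Big(\frac{\lambda T}{\mu}+\log\frac1{\delta'}\Big)+2\ell k$$
*samples.*

**Proof outline.** We compare the outputs of Lemma 4.3 on new data. Averaging over several draws of $(t,X_0)$ for each sample reduces the effective label variance to $R$. The full proof is in Appendix D.

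**Proof of Theorem 4.1.** For $j=1,\dots,N$, run a stage with
$$\alpha_j=2^{N-j}(\epsilon^2+\gamma\epsilon_{\rm approx}),\qquad \Delta_j=\epsilon_{\rm approx}+2\alpha_j,\qquad \delta_j=2^{-(N-j+1)}\delta .$$
The initial loss is at most $\Delta_0\le2^N\epsilon^2\le\Delta_1$. For $j<N$, success in stage $j$ gives loss at most $\epsilon_{\rm approx}+\alpha_j=\Delta_{j+1}$, as the next stage requires. Since $\sum_j\delta_j\le\delta$, all stages succeed with probability at least $1-\delta$. This proves the loss bound, and Theorem 2.1 gives the Wasserstein bound.

In every stage $\lambda\le3/\gamma$. For any $A\ge0$, summing a geometric series gives
$$\sum_{j=1}^N\frac{A+\log(1/\delta_j)}{\alpha_j}\le C\,\frac{A+\log(1/\delta)}{\epsilon^2}.$$
Applied to the terms containing $1/\alpha$ in Lemmas 4.2 and 4.4, this yields the two leading terms. The other terms sum to at most $n_0$, because $k=O(1+\lambda^2G^2(\beta+G^2)/\mu^2)$. The evaluations are counted in Appendices B and D. ∎

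## 5 Conclusion

Under the PL condition, the optimal sample complexity of flow matching has leading term $R(T/\mu+\log(1/\delta))/\epsilon^2$. The ratio $T/\mu$ acts as the statistical dimension of the problem, and the condition number affects only lower-order terms. In polynomial time we obtain the dependence $\mu^{-3/2}$. Whether a polynomial-time method can reach $\mu^{-1}$ under the same assumptions remains open.

# Appendix

Appendices A–D prove the four lemmas. Appendix E proves the lower bound, and Appendix F contains three auxiliary results.

## A Proof of Lemma 4.1

Work on $\{i<\nu\}$ and write $\mathbb E_i$ for expectation given $\mathcal F_i$. Since the operator norm of $J_\theta(\xi)$ is at most $G$,
$$|b_i|^2\le4G^2V_i,\qquad \mathbb E_i|\hat a_i-a_i|^2\le\mathbb E_i|\hat a_i|^2\le4G^2\|u^{\theta_i}-h_i\|^2\le8G^2V_i.\tag{5}$$
We have $\mathbb E_i\hat a_i=a_i$, so smoothness gives
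$$\mathbb E_i\mathcal L(\theta_{i+1})\le\mathcal L(\theta_i)-\eta\langle a_i+b_i,a_i\rangle+4\beta G^2\eta^2V_i.$$
Expanding the square in the update of $h$ gives
$$\mathbb E_i\|h_{i+1}-u\|^2=\|h_i-u\|^2-\eta\langle b_i,b_i+v_i\rangle+\eta^2\mathbb E_i\|J_{\theta_i}w_i\|^2.$$
The vector $\zeta_i$ is centered and independent of the other terms in $w_i$. By (5),
$$\mathbb E_i\|J_{\theta_i}w_i\|^2\le3G^2\big(|b_i|^2+|v_i|^2+\mathbb E_i|\hat a_i-a_i|^2\big)+\tau^2T\le36G^4V_i+3G^2|v_i|^2+\tau^2T.$$

Add the bounds for $\mathcal L$ and $h$, and use
$$|a_i|^2+\langle a_i,b_i\rangle+|b_i|^2=\tfrac12D_i,\qquad -\langle b_i,v_i\rangle\le\tfrac14D_i+|v_i|^2.$$
With (3) and $\eta\tau^2T=\rho$, this yields
$$\mathbb E_iV_{i+1}\le(1+\eta^2\Lambda^2)V_i-\tfrac\eta4D_i+2\eta|v_i|^2+\eta\rho.$$
Hence $U_i=\mathbb EV_{i\wedge\nu}$ satisfies
$$U_{i+1}\le(1+\eta^2\Lambda^2)U_i-\tfrac\eta4\mathbb E[D_i\mathbf 1_{i<\nu}]+3\eta\rho,\qquad U_0\le2\Delta.$$
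By (3), $U_i\le e^{1/2}(2\Delta+3\Delta)\le9\Delta$. Summing the recursion then gives
$$\frac\eta4\sum_{i<k}\mathbb E[D_i\mathbf 1_{i<\nu}]\le2\Delta+\frac92\Delta+3\Delta\le10\Delta=10k\eta\rho.\qquad∎$$

## B Proof of Lemma 4.2

**One run.** Set
$$\bar\sigma^2=\sigma^2+360G^2\Delta,\qquad \bar\varsigma^2=\varsigma^2+360G^2\Delta,$$
$$M^2=\frac{8\bar\sigma^2\bar\varsigma^2}{\rho},\qquad m=\Big\lceil\frac{48\bar\sigma^2}{\rho}+\frac{20\bar\sigma\bar\varsigma\sqrt{T\Delta}}{\rho^{3/2}}\Big\rceil .$$
Store independent $\omega_1,\dots,\omega_m$ and include them in $\mathcal F_0$. Let $\operatorname{clip}$ denote projection onto the ball of radius $M$ about the origin. Perform a reuse run with
$$\hat g_i=\frac1m\sum_{j=1}^m\operatorname{clip}g(\theta_i;\omega_j).$$
By (1), $w_i$ has the form in Lemma 4.1 with $\iota=1$ and $v_i=\hat g_i-\nabla\mathcal L(\theta_i)$.

For the analysis only, let $\nu=k\wedge\min\{i:V_i>90\Delta\}$. If $\mathcal L(\theta)\le90\Delta$, then $|\nabla\mathcal L(\theta)|^2\le4G^2\mathcal L(\theta)\le360G^2\Delta$. For each such fixed $\theta$,
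$$\mathbb E|g|^2\le\bar\sigma^2,\qquad \mathbb E\,gg^\top\preceq\bar\varsigma^2I.$$
Clipping multiplies $g$ by a scalar in $[0,1]$, so it preserves both bounds. For every unit vector $e$, the Cauchy–Schwarz and Markov inequalities bound the clipping bias:
$$|\mathbb E\langle e,g-\operatorname{clip}g\rangle|\le\mathbb E\big[|\langle e,g\rangle|\mathbf 1_{|g|>M}\big]\le\bar\varsigma\bar\sigma/M.\tag{6}$$

The iterates and the event $\{i<\nu\}$ depend on the stored batch only through the earlier vectors $\hat g_j+\tau\zeta_j$. We may therefore apply Lemma F.2 to the queries
$$q_i=\mathbf 1_{i<\nu}\operatorname{clip}g(\theta_i;\cdot),$$
with the input sequence as auxiliary randomness. This interaction agrees with the run until time $\nu$. The condition of Lemma F.2 holds because
$$7M\sqrt k/\tau=7M\sqrt{T\Delta}/\rho\le m.$$
Combining that lemma with (6) gives
$$\mathbb E[|v_i|^2\mathbf 1_{i<\nu}]\le\frac{24\bar\sigma^2}{m}+\frac{4\bar\sigma^2\bar\varsigma^2}{M^2}\le\rho .$$

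Lemma 4.1 and Markov's inequality now give $\mathbb P(\nu<k)\le1/10$ and $\mathbb P(D_I>400\rho,\ I<\nu)\le1/10$. Thus
$$\mathbb P\big(|\nabla\mathcal L(\theta_I)|\le20\sqrt\rho\big)\ge4/5.$$

**Validation.** Perform $\ell$ independent runs. Draw $\ell$ new blocks, each with $\lceil\sigma^2/\rho\rceil$ samples. For each output, compute the norm of the average of $g$ on each block, and take the median over blocks. Return the output with the smallest median.

By Chebyshev's inequality, one block errs by more than $10\sqrt\rho$ with probability at most $1/100$. By Lemma F.1, one median does so with probability at most $5^{-\ell}$. The probability that all runs fail is also at most $5^{-\ell}$.

Outside an event of probability $(\ell+1)5^{-\ell}\le\delta'$, the returned point therefore has gradient norm at most $40\sqrt\rho$. By Assumption 3.1, its loss is at most $\mathcal L^*+800\rho/\mu=\mathcal L^*+\alpha$.

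**Cost.** The stage uses $\ell(m+k+\lceil\sigma^2/\rho\rceil)$ samples. Since $\varsigma\le\sigma$,
$$\bar\sigma\bar\varsigma\le(\sigma/\varsigma)\bar\varsigma^2=\sigma\varsigma+360(\sigma/\varsigma)G^2\Delta.$$
Substituting this into $m$ gives the stated count. The number of evaluations is $O(\ell k(k+m)+\ell^2\lceil\sigma^2/\rho\rceil)$, which is at most quadratic in the number of samples. ∎

## C Proof of Lemma 4.3

**A guided run is usually good.** Apply Lemma 4.1 with $v_i=0$, $\iota=0$ and $\nu=k$. With probability at least $9/10$ we have $|\nabla\mathcal L(\theta_I)|^2\le400\rho$. By Assumption 3.1, this implies $\mathcal L(\theta_I)\le\mathcal L^*+\alpha/4$.

The vectors $\hat a_j-a_j$ are martingale differences. By (3), (5) and Lemma 4.1, for every $i\le k$,
$$\mathbb E|\theta_i-\theta_0|^2\le2\eta^2k\sum_{j<k}\mathbb E|a_j|^2+2\eta^2\sum_{j<k}\mathbb E|\hat a_j-a_j|^2\le80S^2\rho+144\eta G^2S\Delta\le104S\Delta .$$
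Hence $|\theta_I-\theta_0|\le r$ with probability at least $9/10$. The output is therefore good with probability at least $4/5$.

**Change of measure.** Condition on the input sequence $\Xi=(\xi_0,\dots,\xi_{k-1})$. Let $\mathsf P_\Xi$ and $\mathsf Q$ be the laws of $(w_0,\dots,w_{k-1},I)$ in a guided run and a blind run, respectively. In both runs, the output is the same function of these variables and $\Xi$. Let $E_\Xi$ be the event that it is good.

Given the past, $w_i$ has law $\mathcal N(b_i,\tau^2I)$ under $\mathsf P_\Xi$ and law $\mathcal N(0,\tau^2I)$ under $\mathsf Q$. The chain rule for relative entropy and Lemma 4.1 give
$$\mathbb E\,\mathrm{KL}(\mathsf P_\Xi\,\|\,\mathsf Q)=\frac1{2\tau^2}\sum_{i<k}\mathbb E|b_i|^2\le\frac{20k\rho}{\tau^2}=20ST=H.$$
By Markov's inequality, with probability at least $1-\frac25-\frac1{10}=\frac12$ over $\Xi$, we have both
$$\mathsf P_\Xi(E_\Xi)\ge\tfrac12\qquad\text{and}\qquad\mathrm{KL}(\mathsf P_\Xi\,\|\,\mathsf Q)\le10H.$$
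The data processing inequality gives
$$\mathrm{KL}(\mathsf P_\Xi\,\|\,\mathsf Q)\ge\mathsf P_\Xi(E_\Xi)\log\frac1{\mathsf Q(E_\Xi)}-\log2.$$
For such $\Xi$, it follows that $\mathsf Q(E_\Xi)\ge\frac14e^{-20H}$. All blind runs on such a sequence then fail with probability at most $e^{-2}$.

One sequence thus yields no good output with probability at most $\frac12+\frac12e^{-2}<2^{-1/2}$. All $2\ell$ sequences fail with probability at most $2^{-\ell}\le\delta'/2$. ∎

## D Proof of Lemma 4.4

Let $\mathcal C$ consist of $\theta_0$ and those outputs in Lemma 4.3 that lie within distance $r$ of $\theta_0$. Condition on $\mathcal C$, and suppose that it contains a good point $\theta^\circ$.

**A statistic with small variance.** Put
$$m_0=\Big\lceil\frac{G^2r^2d(1+R^2)}{R\Delta}\Big\rceil.$$
For one new sample $Z$, draw $m_0$ independent pairs $(t,X_0)$ and form the corresponding $(\xi_j,Y_j)$. For $\theta\in\mathcal C$, define
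$$A_\theta=\frac1{m_0}\sum_{j=1}^{m_0}\Big(|u^\theta(\xi_j)-Y_j|^2-|u^{\theta_0}(\xi_j)-Y_j|^2\Big).$$
Then $\mathbb EA_\theta=\mathcal L(\theta)-\mathcal L(\theta_0)$.

Let $\varphi=u^\theta-u^{\theta_0}$. We have $|\varphi|\le Gr$ pointwise and $\|\varphi\|^2\le2(\mathcal L(\theta)+\Delta)$. Each summand equals
$$\langle\varphi,u^\theta+u^{\theta_0}-2u\rangle-2\langle\varphi,Y-u\rangle .$$
The first term has second moment at most $2G^2r^2(\mathcal L(\theta)+\Delta)$. By Jensen's inequality, so does its average over $j$.

For the second term, (2) at $t=0$ gives $\mathbb E|Y-u|^2\le\mathbb E|Y-\mathbb EZ|^2\le d(1+R^2)$. Condition on $Z$, and apply the law of total variance and Lemma F.3. The average of $\langle\varphi,Y-u\rangle$ has variance at most
$$R\|\varphi\|^2+\frac{G^2r^2d(1+R^2)}{m_0}\le3R(\mathcal L(\theta)+\Delta).$$
Combining the two terms gives
$$\operatorname{Var}A_\theta\le B(\mathcal L(\theta)+\Delta),\qquad B=4G^2r^2+24R.\tag{7}$$

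**Selection.** Draw $\ell_1=\lceil\log_2(2|\mathcal C|/\delta')\rceil$ blocks, each with $m_1=\lceil1024B\Delta/\alpha^2\rceil$ samples. Let $\hat A_\theta$ be the median of the block averages of $A_\theta$. Return a minimizer $\hat\theta$ of $\hat A_\theta$ over $\mathcal C$.

A block average lies more than four standard deviations from its mean with probability at most $1/16$. By (7), Lemma F.1 and a union bound, with probability at least $1-\delta'/2$, every $\theta\in\mathcal C$ satisfies
$$|\hat A_\theta-\mathbb EA_\theta|\le4\sqrt{\frac{B(\mathcal L(\theta)+\Delta)}{m_1}}\le\frac{\alpha}{8\Delta}\big(\mathcal L(\theta)+\Delta\big).$$
Write $x=\mathcal L(\hat\theta)-\mathcal L(\theta^\circ)$. Since $\hat A_{\hat\theta}\le\hat A_{\theta^\circ}$ and $\mathcal L(\theta^\circ)\le\Delta$, we get
$$x\le\frac{\alpha}{8\Delta}(x+4\Delta).$$
As $\alpha\le\Delta$, this gives $x\le4\alpha/7$. Hence $\mathcal L(\hat\theta)\le\mathcal L^*+\alpha/4+4\alpha/7\le\epsilon_{\rm approx}+\alpha$.

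**Cost.** The stage uses $m_1\ell_1+2\ell k$ samples, where
$$m_1=O\Big(\frac{\lambda R}\alpha+\frac{\lambda^3G^2}\mu+1\Big),\qquad \ell_1=O\Big(\frac{\lambda T}\mu+\log\frac1{\delta'}\Big).$$
It makes $O\big(\ell e^{20H}(k^2+m_0m_1\ell_1)\big)$ evaluations. Finally, $G^2S\le\sqrt k$ gives $m_0=O(\sqrt k\,d(R+1/R))$. ∎

## E Proof of Theorem 4.2

**The family.** Identify $\mathbb R^p$ with the first $p$ coordinates of $\mathbb R^d$. Let $\pi_1=\mathcal N(m,R^2I_d)$ with $m\in\mathbb R^p$ and $|m|^2\le4R\Delta_0/\pi$. Put $s(t)^2=t^2R^2+(1-t)^2$. Gaussian conditioning gives
$$u(x,t)=\frac{s'(t)}{s(t)}\,x+\frac{1-t}{s(t)^2}\,m .$$
Define $u^\theta$ by replacing $m$ with $\kappa\theta$, where $\kappa^2=2R\mu/\pi$. The substitution $y=t/(1-t)$ gives
$$\int_0^1\frac{(1-t)^2}{s(t)^4}\,dt=\int_0^\infty\frac{dy}{(1+R^2y^2)^2}=\frac\pi{4R}.$$
Therefore
$$\mathcal L(\theta)=\frac\pi{4R}|\kappa\theta-m|^2=\frac\mu2|\theta-m/\kappa|^2,\qquad \mathbb E\operatorname{tr}(J_\theta^\top J_\theta)=\frac{p\mu}2.$$

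This loss is $\mu$-PL and $\mu$-smooth, with $\mathcal L^*=0$ and $\mathcal L(0)\le\Delta_0$. The estimator $g=\mu(\theta-Z_{1:p}/\kappa)$ is unbiased and has variance $\pi RT$. The fields are affine in $(x,\theta)$ with smooth bounded coefficients, so Assumption 3.4 holds. Gaussian conditioning reduces the covariance, so (2) holds. When $R=1$, we have $\int_0^1|s'/s|\,dt=\log2$, and hence $K(\theta)=2$.

**Reduction to mean estimation.** Suppose an estimator satisfies $|\hat m-m|\le\varrho$ with probability $1-\delta$ throughout the family. Choose $A>0$, independent of $\epsilon$, so that the prior $\mathcal N(0,A^2I_p)$ puts mass at most $\delta$ outside the allowed ball. Under this prior, the estimator fails with probability at most $2\delta$.

The posterior is Gaussian with covariance $(n/R^2+A^{-2})^{-1}I_p$. Among balls of a given radius, the ball centered at the posterior mean has the largest posterior mass. Hence
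$$\mathbb P\big(\chi_p^2>\varrho^2(n/R^2+A^{-2})\big)\le2\delta\le\tfrac12.$$
The median of $\chi_p^2$ is at least $cp$. Also $\mathbb P(\chi_p^2>y)\ge\mathbb P(\chi_1^2>y)\ge ce^{-y}$. Together these facts imply
$$\varrho^2(n/R^2+A^{-2})\ge c\,(p+\log(1/\delta)).$$
For sufficiently small $\varrho$, we conclude that $n\ge cR^2(p+\log(1/\delta))/\varrho^2$.

For (i), take $\hat m=\kappa\hat\theta$ and $\varrho^2=4R\epsilon^2/\pi$. For (ii), take $\hat m$ to be the mean of the returned distribution, projected onto $\mathbb R^p$. We may then take $\varrho=\epsilon$, because $W_2$ dominates the distance between means. ∎

## F Intermediate Lemmas

**Lemma F.1 (Medians).** *Suppose each of $\ell$ independent real random variables falls outside a given interval with probability at most $q$. Then their median falls outside it with probability at most $(4q)^{\ell/2}$.*

**Proof.** At least half of the variables must fall outside the interval. Take a union bound over the at most $2^\ell$ subsets of size $\lceil\ell/2\rceil$. ∎

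**Lemma F.2 (Adaptive vector queries).** *Let $\omega_1,\dots,\omega_m$ be independent with law $Q$, and let the $\zeta_i$ be independent standard Gaussian vectors. For $i=0,\dots,k-1$, a query $q_i$ with values in $\mathbb R^P$ receives the answer*
$$y_i=\frac1m\sum_{j=1}^m q_i(\omega_j)+\tau\zeta_i.$$
*Each query is chosen from the earlier answers and from auxiliary randomness independent of all $\omega_j$ and $\zeta_i$. Suppose that, for every history,*
$$|q_i|\le M,\qquad \int|q_i|^2\,dQ\le\bar\sigma^2,\qquad \int q_iq_i^\top\,dQ\preceq\bar\varsigma^2I .$$
*If $m\tau\ge7M\sqrt k$, then for every $i<k$,*
$$\mathbb E\Big|\frac1m\sum_{j=1}^mq_i(\omega_j)-\int q_i\,dQ\Big|^2\le\frac{12\bar\sigma^2}m+\frac{\bar\sigma^2\bar\varsigma^2}{M^2}.$$

**Proof.** Let $\mathcal G_i$ be generated by the auxiliary randomness, $\omega_2,\dots,\omega_m$ and $y_0,\dots,y_{i-1}$. Let $f_i$ be the conditional density of $\omega_1$ given $\mathcal G_i$, with respect to $Q$. Put
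$$\chi_i=\int(f_i-1)^2\,dQ,\qquad \bar q_i=q_i-\int q_i\,dQ.$$
Then $\chi_0=0$. Since $f\le2+(f-1)^2$ and $|\bar q_i|\le2M$,
$$\int f_i|\bar q_i|^2\,dQ\le2\bar\sigma^2+4M^2\chi_i.\tag{8}$$

*Step 1: the posterior stays close to $Q$.* Let $\phi_\omega$ be the Gaussian density of $y_i$ given $\mathcal G_i$ and $\omega_1=\omega$. Let $\bar\phi=\int\phi_{\omega'}f_i(\omega')\,dQ(\omega')$. Bayes' rule gives $f_{i+1}(\omega)=f_i(\omega)\phi_\omega(y_i)/\bar\phi(y_i)$. By convexity of $x\mapsto1/x$ and a Gaussian integral,
$$\begin{aligned}
1+\mathbb E[\chi_{i+1}\mid\mathcal G_i]&=\int f_i(\omega)^2\int\frac{\phi_\omega(y)^2}{\bar\phi(y)}\,dy\,dQ(\omega)\\
&\le\iint f_i(\omega)^2f_i(\omega')\exp\Big(\frac{|q_i(\omega)-q_i(\omega')|^2}{m^2\tau^2}\Big)\,dQ(\omega)\,dQ(\omega').
\end{aligned}$$
The exponent is at most $1$, so we may use $e^x\le1+2x$. By $f^2\le2+2(f-1)^2$ and (8),
$$\begin{aligned}
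\iint f_i(\omega)^2f_i(\omega')|q_i(\omega)-q_i(\omega')|^2\,dQ\,dQ&\le2\Big(\bar\sigma^2+\int f_i|\bar q_i|^2\,dQ\Big)+8M^2\chi_i\\
&\le6\bar\sigma^2+16M^2\chi_i .
\end{aligned}$$
Consequently,
$$\mathbb E\chi_{i+1}\le\mathbb E\chi_i+\frac{12\bar\sigma^2+32M^2\,\mathbb E\chi_i}{49kM^2}.$$
Induction gives $\mathbb E\chi_i\le i\bar\sigma^2/(kM^2)\le\bar\sigma^2/M^2$.

*Step 2: the mean squared error.* By (8), $\mathbb E|\bar q_i(\omega_1)|^2\le6\bar\sigma^2$. Let
$$z_i=\mathbb E[\bar q_i(\omega_1)\mid\mathcal G_i]=\int(f_i-1)\bar q_i\,dQ.$$
Applying Cauchy–Schwarz in each direction gives $|z_i|^2\le\bar\varsigma^2\chi_i$.

Put $E_i=\frac1m\sum_j\bar q_i(\omega_j)$. The answers depend symmetrically on the samples, so $\mathbb E|E_i|^2=\mathbb E\langle\bar q_i(\omega_1),E_i\rangle$. Since $E_i-\bar q_i(\omega_1)/m$ is $\mathcal G_i$-measurable,
$$\mathbb E|E_i|^2=\frac{\mathbb E|\bar q_i(\omega_1)|^2-\mathbb E|z_i|^2}m+\mathbb E\langle z_i,E_i\rangle\le\frac{6\bar\sigma^2}m+\frac12\mathbb E|z_i|^2+\frac12\mathbb E|E_i|^2.$$
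Rearranging and using $\mathbb E|z_i|^2\le\bar\sigma^2\bar\varsigma^2/M^2$ proves the claim. ∎

**Lemma F.3 (Label noise after averaging over the path).** *Assume (2). For a bounded field $\varphi$, let*
$$\psi(Z)=\mathbb E\big[\langle\varphi(\xi),Y-u(\xi)\rangle\mid Z\big].$$
*Then $\mathbb E\psi(Z)^2\le R\|\varphi\|^2$.*

**Proof.** Fix a bounded function $f$. With $s=t^2/(1-t)^2$, define
$$\Gamma(s)=\mathbb E\,|\operatorname{Cov}(Z,f(Z)\mid X_t)|^2.$$
We have $Y=(Z-X_t)/(1-t)$ and $dt/(1-t)^2=ds/(2\sqrt s)$. Therefore
$$\mathbb E[f(Z)\psi(Z)]=\mathbb E\langle\varphi(\xi),\operatorname{Cov}(Y,f(Z)\mid\xi)\rangle\le\|\varphi\|\Big(\int_0^\infty\frac{\Gamma(s)}{2\sqrt s}\,ds\Big)^{1/2}.\tag{9}$$

We bound $\Gamma$ in two ways. First, (2) and conditional Cauchy–Schwarz give $\Gamma(s)\le R^2\operatorname{Var}f(Z)$.

Second, let $O_s=sZ+B_s$, where $(B_s)$ is an independent Brownian motion. The pair $(Z,O_s)$ has the same law as $(Z,\,tX_t/(1-t)^2)$. The bounded martingale $M_s=\mathbb E[f(Z)\mid O_{s'},\,s'\le s]$ equals $F(s,O_s)$, where
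$$F(s,y)=\frac{\int f(z)\,e^{\langle y,z\rangle-s|z|^2/2}\,\pi_1(dz)}{\int e^{\langle y,z\rangle-s|z|^2/2}\,\pi_1(dz)}.$$
For $s>0$, this function is smooth and $\nabla_yF(s,y)=\operatorname{Cov}(Z,f(Z)\mid O_s=y)$. By Itô's formula, the quadratic variation of $M$ has density $|\nabla_yF(s,O_s)|^2$. Thus, for $0<s_1<s_2$,
$$\int_{s_1}^{s_2}\Gamma(s)\,ds=\mathbb E(M_{s_2}-M_{s_1})^2\le\operatorname{Var}f(Z).$$

Now use $\frac1{2\sqrt s}\le\frac R2+\big(\frac1{2\sqrt s}-\frac R2\big)_+$. Apply the integral bound to the first term and the pointwise bound to the second:
$$\int_0^\infty\frac{\Gamma(s)}{2\sqrt s}\,ds\le\Big[\frac R2+R^2\int_0^{1/R^2}\Big(\frac1{2\sqrt s}-\frac R2\Big)ds\Big]\operatorname{Var}f(Z)=R\operatorname{Var}f(Z).$$
Since $\varphi$ is bounded, $\psi\in L^2(\pi_1)$. Taking the supremum in (9) over bounded $f$ with $\mathbb Ef(Z)^2\le1$ completes the proof. ∎
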